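# Sharp horizon exponents for partially observed optimal stopping with a stable filter

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how the horizon $T$ affects the approximation of partially observed optimal stopping in the setting of de Saporta, Dufour and Nivot. The transition density is at most $\bar r$ and Lipschitz in all variables but the new observation, and the observation density is at least $1/\delta$. Put $a=\bar r\delta-1$. If $a<1$, quantizing the hidden state with precision $\epsilon_N$ changes the value by $O(\epsilon_N)$, uniformly in $T$. If $a>1$ and the filter forgets its prior in mean at a geometric rate $\rho$, the error is $O(\epsilon_NT^\alpha)$ with $\alpha=\log a/\log(a/\rho)$. In that case, on bounded state spaces with hidden dimension $m$, a nearly optimal rule can be run with $T^{\alpha m/(m+2)}$ bits of memory, up to logarithms. For $\bar r\ge2$ and $\rho\le1-1/\delta$, we construct examples showing that both exponents are optimal in the worst case. The first is optimal among deterministic methods that read the kernel at $N$ hidden states, and the second among all finite-memory rules. The threshold $\bar r\delta=2$ is also exact.

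## 1 Introduction

This paper concerns the price of a long horizon in the numerical solution of optimal stopping problems under partial observation. In [5], de Saporta, Dufour and Nivot approximate the value in two steps. They quantize a reference measure on the hidden state space with $N$ points, and then quantize the filter and the observation with $M$ points, following [14]. Their error bound involves Lipschitz constants whose estimates grow geometrically with the horizon $T$. One may hope that $T$ disappears from the bound when the filter is stable. We show that it does not, and we find the power of $T$ that remains.

In [7], the authors discretize the hidden state of a general partially observed control problem. Their errors add up from step to step and are kept finite by discounting; see also [4]. In [2, 3, 11], mixing conditions yield time-uniform bounds for approximate filters, and [12] gives conditions for exponential forgetting in mean. A bound in mean at each fixed time does not control the error at a stopping time. On memory, [10] proves information-theoretic lower bounds for finite discounted models. In [6], the authors show that finite hidden Markov models with positive transitions can be predicted with memory independent of $T$, while generating $T$ symbols with a deterministically updated state can take order $\log T$ bits. We know of no earlier lower bound of polynomial order in $T$, on the error or on the number of bits, for stopping with an exponentially stable filter.

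We keep the assumptions of [5], in which the transition density is at most $\bar r$ and the observation density at least $1/\delta$. One observation can multiply an error in the filter by at most $a=\bar r\delta-1$. For $a<1$, we prove that the first step of [5] has error $O(\epsilon_N)$ for all horizons, where $\epsilon_N$ is the quantization error. For $a>1$, we assume in addition that the filter forgets in mean at rate $\rho<1$. An amplification by $a^j$ can then still have probability $(\rho/a)^j$, and a controller with $T$ steps to spend can wait for an event of probability $1/T$. This leads to the exponent
$$\alpha=\frac{\log a}{\log(a/\rho)}\in(0,1).$$
The mechanism is the one behind the power tails of random linear recursions [8]. We prove that the error of the first step is $O(\epsilon_NT^\alpha)$. For bounded state spaces, with the hidden state in $\mathbb R^m$, we also construct a stopping rule that loses $O(1/\log T)$ and uses $O(T^{\alpha m/(m+2)}\log^7T)$ bits.

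Our main results are the matching worst-case lower bounds, for $\rho\le\min(\bar r-1,1-1/\delta)$. Every deterministic method that reads the kernel at $N$ hidden states has error at least of order $\min(1,N^{-1/m}T^\alpha)$. The first step of [5] is thus optimal among such methods, jointly in $N$ and $T$. If moreover $\bar r\ge2$, there are models with rewards in $\{0,1\}$ and value close to $1$ in which every rule with fewer than $cT^{\alpha m/(m+2)}$ bits earns almost nothing, even with full knowledge of the model.

Section 2 sets up the problem. Section 3 contains the upper bounds and Section 4 the examples. The proof of a perturbation estimate is given in the Appendix.

## 2 Problem formulation

We write $\mathcal P(\mathbb X)$ for the probability measures on $\mathbb X$, $\theta\varphi=\int\varphi\,d\theta$, and $\operatorname{osc}\varphi=\sup\varphi-\inf\varphi$. A measure in place of a variable means that the variable is integrated against it. For a signed measure, $\|\mu\|=\sup_B|\mu(B)|$. Two finite nonzero measures on $\mathbb X$ satisfy
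$$\Big\|\frac{\mu}{\mu(\mathbb X)}-\frac{\mu'}{\mu'(\mathbb X)}\Big\|\le\frac{|\mu-\mu'|(\mathbb X)}{\mu(\mathbb X)},\tag{1}$$
as one sees by integrating $I_B-\mu'(B)/\mu'(\mathbb X)$ against $\mu-\mu'$.

### 2.1 Optimal stopping

Let $\mathbb X\subset\mathbb R^m$ and $\mathbb Y\subset\mathbb R^n$ be Borel sets. Let $(X_t,Y_t)$ be a Markov chain on $\mathbb X\times\mathbb Y$ with kernel $R$, started at $(\mathbf x,\mathbf y)$. The value of the problem is
$$\mathcal V=\sup_{\tau\le T}E\,H(X_\tau,Y_\tau),$$
where $\tau$ ranges over the stopping times of the observations $(Y_t)$. The following assumptions are those of [5], with $H$ normalized. They hold throughout.

**Assumption A.** $R(du,dv|x,y)=r(u,v,x,y)\lambda(du)\nu(dv)$ for probability measures $\lambda$ and $\nu$, and $\lambda$ has a moment of order greater than $2$.

**Assumption B.** $r\le\bar r$, and $|r(u,v,x,y)-r(u',v,x',y')|\le L_r(|u-u'|+|x-x'|+|y-y'|)$.

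**Assumption C.** The observation density $g(v,x,y)=r(\lambda,v,x,y)$ is at least $1/\delta$.

**Assumption D.** $|H|\le1$ and $H$ is $L_H$-Lipschitz.

### 2.2 The completely observed problem

The Bayes operator and the transition kernel of the pair (filter, observation) are
$$\Phi(v,\theta,y)(du)=\frac{r(u,v,\theta,y)}{g(v,\theta,y)}\lambda(du),\qquad Sf(\theta,y)=\int f(\Phi(v,\theta,y),v)\,g(v,\theta,y)\,\nu(dv).$$
Let $\Phi_{s,t}\theta$ be the filter at time $t$ started from $\theta$ at time $s$ and fed with $Y_s,\dots,Y_t$. The true filter is $\Theta_t=\Phi_{0,t}\delta_{\mathbf x}$. Under $P_{\theta,y}$, the chain starts with $X_0\sim\theta$ and $Y_0=y$.

Put $V_T=H$ and $V_t=\max(H,SV_{t+1})$. By dynamic programming, $V_t(\theta,y)=\sup_{\tau\le T-t}E_{\theta,y}H(X_\tau,Y_\tau)$. This is a supremum of linear functions of $\theta$ bounded by $1$, so
$$|V_t|\le1,\qquad|V_t(\mu,y)-V_t(\theta,y)|\le2\|\mu-\theta\|.\tag{2}$$
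The process $U_t=V_t(\Theta_t,Y_t)$ is the Snell envelope of $Z_t=H(\Theta_t,Y_t)$. It starts at $\mathcal V$ and is a martingale up to the optimal time $\tau^*=\min\{t:U_t=Z_t\}$.

The next assumption is used only where stated.

**Assumption E.** There are $C_0$ and $\rho\in(0,1)$ such that $E_{\mu,y}\|\Phi_{0,j}\mu-\Phi_{0,j}\theta\|\le C_0\rho^j$ for all $\mu,\theta,y$ and $j\ge0$.

The water tank of [5] satisfies it. There the rainfall is nonnegative with bounded density, so after $j$ steps every filter gives mass at most $C^j/j!$ to the tank not being full.

We set $a=\bar r\delta-1$. When $a>1$, we define $\alpha$ as in the introduction and put $p=1/\alpha$. Then $\rho=a^{1-p}$, so that for $x\ge0$ and $z>0$,
$$\sum_{j\ge0}x\rho^jI_{\{xa^j>z\}}\le\frac{x^pz^{1-p}}{1-\rho}.\tag{3}$$
The letters $C$ and $c$ denote positive constants that depend only on the dimensions and on $\bar r,\delta,L_r,L_H,C_0,\rho$. In Section 3.3 they may also depend on the diameters of $\mathbb X$ and $\mathbb Y$.

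## 3 Approximation results

### 3.1 Propagation of errors

We need two estimates on the filter, one along every path and one in mean.

**Lemma 3.1.** *Let $d=\|\mu\otimes\delta_y-\theta\otimes\delta_{y'}\|$, which is $\|\mu-\theta\|$ if $y=y'$ and $1$ otherwise. For all $v$,*
$$\|\Phi(v,\mu,y)-\Phi(v,\theta,y')\|\le ad,\qquad g(v,\mu,y)\le(1+ad)\,g(v,\theta,y').$$

**Proof.** The second bound follows from $1/\delta\le g\le(1+a)/\delta$.

For the first, fix $v$ and a Borel set $B$. Let $q(x,y)$ and $q'(x,y)$ be the $\lambda$-integrals of $r(\cdot,v,x,y)$ over $B$ and $B^c$. The functions $\bar r\lambda(B)-q$ and $\bar r\lambda(B^c)-q'$ are nonnegative, with sum $\bar r-g\le a/\delta$. Hence $q$ and $q'$ have oscillation at most $a/\delta$.

Let $(\kappa_s)_{0\le s\le1}$ be the segment joining the two product measures. The function $z_s=\kappa_sq/\kappa_sg$ has derivative
$$\frac{(\kappa_1-\kappa_0)\big((1-z_s)q-z_sq'\big)}{\kappa_sg},$$
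whose absolute value is at most $ad$. □

**Lemma 3.2.** *Under Assumption E, $E_{\mu,y}\|\Phi_{0,j}\mu-\Phi_{0,j}\theta\|\le2C_0\rho^j\|\mu-\theta\|$.*

**Proof.** Let $L^\mu$ be the density of $(Y_1,\dots,Y_j)$ under $P_{\mu,y}$ with respect to $\nu^{\otimes j}$. For a fixed path, $D(\mu)=L^\mu(\Phi_{0,j}\mu-\Phi_{0,j}\theta)$ is linear in $\mu$ and vanishes at $\theta$. Write $\mu-\theta=\|\mu-\theta\|(\mu_1-\mu_2)$ with probability measures $\mu_1,\mu_2$. Then $\|D(\mu)\|\le\|\mu-\theta\|(\|D(\mu_1)\|+\|D(\mu_2)\|)$. Integrate against $\nu^{\otimes j}$ and apply Assumption E to each term. □

### 3.2 First approximation

We recall the first step of [5]. Let $\mathrm{pr}$ be the nearest neighbor projection onto an $N$-point grid in $\mathbb X$ containing $\mathbf x$. Let $\lambda_N$ be the image of $\lambda$ under $\mathrm{pr}$, and $\epsilon_N^2=\int|u-\mathrm{pr}(u)|^2\lambda(du)$. The approximate value $\mathcal V_N$ is given by the recursion of Section 2.2, with $\Phi$ and $g$ replaced by
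$$\Phi_N(v,\theta,y)(du)=\frac{r(u,v,\theta,y)}{r(\lambda_N,v,\theta,y)}\lambda_N(du),\qquad g_N(v,\theta,y)=\frac{r(\lambda_N,v,\theta,y)}{r(\lambda_N,\nu,\theta,y)}.$$
This changes both the filter and the law of the observations. Over a long horizon the two laws may be almost singular, so we compare them only step by step.

**Definition 3.3.** An *$\epsilon$-scheme* consists of a law $\widetilde P$ for the observations and of processes $\widetilde\Theta_t\in\mathcal P(\mathbb X)$ and $\widetilde Z_t\in[-1,1]$ adapted to them. Let $\tilde g_t$ be the $\nu$-density of $Y_{t+1}$ given the past under $\widetilde P$. We require $Y_0=\mathbf y$, $\widetilde\Theta_0=\delta_{\mathbf x}$ and, along every path and for every $v$,
$$\|\widetilde\Theta_{t+1}-\Phi(Y_{t+1},\widetilde\Theta_t,Y_t)\|\le\epsilon,\qquad\Big|\log\frac{\tilde g_t(v)}{g(v,\widetilde\Theta_t,Y_t)}\Big|\le\epsilon,\qquad|\widetilde Z_t-H(\widetilde\Theta_t,Y_t)|\le\epsilon.$$
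The value of the scheme is $\widetilde{\mathcal V}=\sup_{\tau\le T}\widetilde E\widetilde Z_\tau$.

**Proposition 3.4.** *Every $\epsilon$-scheme satisfies $|\widetilde{\mathcal V}-\mathcal V|\le C\epsilon$ if $a<1$. It satisfies $|\widetilde{\mathcal V}-\mathcal V|\le C\epsilon T^\alpha$ if $a>1$ and Assumption E holds.*

The proof is in the Appendix.

**Theorem 3.5.** *Let $T\ge1$ and $\epsilon_N\le1/(2\delta L_r)$. If $a<1$, then $|\mathcal V_N-\mathcal V|\le C\epsilon_N$. If $a>1$ and Assumption E holds, then*
$$|\mathcal V_N-\mathcal V|\le C\epsilon_NT^\alpha.$$

**Proof.** Let $\Theta^N_t$ be the filter computed with $\Phi_N$. Take $\tilde g_t=g_N(\cdot,\Theta^N_t,Y_t)$ and $\widetilde Z_t=H(\Theta_t^N,Y_t)$, so that $\widetilde{\mathcal V}=\mathcal V_N$.

Assumptions B and C give $r(\lambda_N,v,\theta,y)\ge1/(2\delta)$ and $|r(\lambda_N,\nu,\theta,y)-1|\le L_r\epsilon_N\le1/2$. Thus for $t\ge1$ we have $\Theta^N_t=f_t\lambda_N$ with $f_t\le2\bar r\delta$. Set $\widetilde\Theta_t=(f_t\circ\mathrm{pr})\lambda$. Its image under $\mathrm{pr}$ is $\Theta_t^N$, so $|\widetilde\Theta_t\varphi-\Theta^N_t\varphi|\le2\bar r\delta L\epsilon_N$ for every $L$-Lipschitz $\varphi$. This also holds at $t=0$, and gives the third condition of Definition 3.3 with $\epsilon=C\epsilon_N$. It also gives
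$$\int\big|r(\mathrm{pr}(u),v,\Theta^N_t,Y_t)-r(u,v,\widetilde\Theta_t,Y_t)\big|\lambda(du)\le(1+2\bar r\delta)L_r\epsilon_N.$$
The first condition follows by (1), and the second by the bounds on the normalizing factors. Now apply Proposition 3.4. □

### 3.3 Finite-memory approximation

**Definition 3.6.** An *$M$-state rule* is given by $W_0\in\{1,\dots,M\}$ and measurable maps $F_t:\{1,\dots,M\}\times\mathbb Y\to\{1,\dots,M\}$. It updates $W_t=F_t(W_{t-1},Y_t)$ and stops at $\tau=\min\{t:W_t=1\}\wedge T$.

The maps may depend arbitrarily on the model and on $T$. Any procedure that passes a quantized pair (filter, observation) from one finite grid to the next, and decides from that pair, is of this form. Randomizing the maps with independent seeds does not increase the best expected reward, since the seeds can be fixed by Fubini's theorem.

In this subsection, $a>1$, Assumption E holds, $\mathbb X$ and $\mathbb Y$ are bounded, and $T$ is large. Put
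$$w=\Big\lceil\frac{2\log T}{\log(1/\rho)}\Big\rceil,\qquad\eta=w^{-2}.$$
Relative errors in the filter are never amplified. We therefore compress it with a relative error $\eta$ and a much smaller additive error. The construction uses the classical device of keeping a piecewise constant part and sampling the remainder; see [13].

**Lemma 3.7.** *There are a finite set $\mathbb W\subset\mathcal P(\mathbb X)\times\mathbb Y$ with $\log|\mathbb W|\le CT^{\alpha m/(m+2)}\log^7T$ and a number $\xi\le CT^{-\alpha}w^{-3}$ with the following property. If $\theta$ has a $\delta L_r$-Lipschitz density with respect to $\lambda$ and $y\in\mathbb Y$, one can draw $(\hat\theta,\hat y)\in\mathbb W$ at random so that, for each $v$, with probability at least $1-3T^{-2}$,*
$$\delta\int\Big(|r(u,v,\hat\theta,\hat y)-r(u,v,\theta,y)|-\eta\,r(u,v,\theta,y)\Big)^+\lambda(du)\le\xi.\tag{4}$$

**Proof.** Define $h$ by $h^{m+2}=T^{-\alpha}w^{-6}$. Split $\mathbb X$ into at most $Ch^{-m}$ cells of diameter at most $h$. Write $\theta=f\lambda$. On each cell $K$, keep the measure $(\inf_Kf)\lambda|_K$. The remainder has mass at most $\delta L_rh\lambda(K)$. Replace it by $\lceil\lambda(K)h^{-m}\rceil$ atoms of equal weight and the same total mass, sampled independently from it. Call the resulting probability measure $\theta^\sharp$. It has at most $Ch^{-m}$ sampled atoms, each of weight at most $\delta L_rh^{m+1}$.

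Let $\varphi\ge0$ be $L_r$-Lipschitz. For a sampled atom at $x\in K$, let $\zeta$ be its weight times $\varphi(x)-\inf_K\varphi$. These variables are independent and lie in $[0,\kappa]$, where $\kappa=\delta L_r^2h^{m+2}$. Moreover,
$$\theta^\sharp\varphi-\theta\varphi=\sum(\zeta-E\zeta),\qquad\sum E\zeta\le\theta\varphi.$$
Since $e^x\le1+x+x^2$ for $|x|\le1$, we get $E\exp(\pm\frac\eta\kappa(\theta^\sharp\varphi-\theta\varphi))\le\exp(\frac{\eta^2}\kappa\theta\varphi)$. Hence
$$E\exp\Big(\frac\eta\kappa\big(|\theta^\sharp\varphi-\theta\varphi|-\eta\,\theta\varphi\big)^+\Big)\le3.$$
Take $\varphi=r(u,v,\cdot,y)$, and apply Jensen's inequality in $u$ and then Markov's inequality. With $(\theta^\sharp,y)$ in place of $(\hat\theta,\hat y)$, the integral in (4) is at most $2\kappa\eta^{-1}\log T\le CT^{-\alpha}w^{-3}$, with probability at least $1-3T^{-2}$.

The measure $\theta^\sharp$ is a mixture of a fixed number $k\le Ch^{-m}$ of components, each a Dirac mass or the normalized restriction of $\lambda$ to a cell. Move the Dirac masses and $y$ to fixed $1/T$-nets. Round the weights to multiples of $1/(kT)$, keeping their sum equal to $1$. This defines $(\hat\theta,\hat y)$ and changes $r(u,v,\theta^\sharp,y)$ by at most $C/T\le CT^{-\alpha}w^{-3}$. The number of possible outcomes is at most $\exp(Ck\log T)$. □

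Start from $\widetilde\Theta_0=\widehat\Theta_0=\delta_{\mathbf x}$ and $\widehat Y_0=\mathbf y$. At time $t\ge1$, compute $\widetilde\Theta_t=\Phi(Y_t,\widehat\Theta_{t-1},\widehat Y_{t-1})$, which has a $\delta L_r$-Lipschitz density. Then compress $(\widetilde\Theta_t,Y_t)$ to $(\widehat\Theta_t,\widehat Y_t)$ by Lemma 3.7, with a fresh seed.

**Lemma 3.8.** *With probability at least $1-C/w$, we have $\|\widetilde\Theta_t-\Theta_t\|\le3/w$ for all $t\le T$.*

**Proof.** For large $T$, $\xi\le\eta\le1/2$. Let $\psi_s=r(\cdot,Y_s,\widetilde\Theta_{s-1},Y_{s-1})$. Truncate the function $r(\cdot,Y_s,\widehat\Theta_{s-1},\widehat Y_{s-1})$ pointwise to $[(1-\eta)\psi_s,(1+\eta)\psi_s]$. Let $\Theta_s^\circ$ be the probability measure whose $\lambda$-density is proportional to the result. Positive kernels preserve such two-sided bounds, so (1) gives
$$\|\Phi_{s,t}\Theta^\circ_s-\Phi_{s-1,t}\widetilde\Theta_{s-1}\|\le\eta\qquad(1\le s\le t).\tag{5}$$
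Put $t_-=(t-w)^+$. Call $t\ge1$ *bad* if one of the following holds:

(a) $\|\widetilde\Theta_t-\Theta_t^\circ\|>\xi$;

(b) $\|\Phi_{t_-,t}\widetilde\Theta_{t_-}-\Theta_t\|>\eta$;

(c) $\|\Phi_{s,t}\widetilde\Theta_s-\Phi_{s,t}\Theta^\circ_s\|>\eta$ for some $s$ with $t_-<s<t$.

If $t$ is not bad, the telescoping argument of [3], together with (5), gives
$$\|\Phi_{s,t}\widetilde\Theta_s-\Theta_t\|\le(2w+1)\eta\le3/w\qquad(t_-\le s\le t).\tag{6}$$
It therefore suffices to bound the probability that a bad time exists. For each $t$, (a) has probability at most $3T^{-2}$, by (1) and (4). Case (b) is impossible for $t\le w$. For $t>w$ it has probability at most $C_0\rho^w/\eta\le C_0w^2T^{-2}$, by Assumption E.

Suppose that the first bad time $t$ satisfies (c) with index $s$. By (6) at the earlier times, the following event $G_{s,t}$ occurs:
$$\|\widetilde\Theta_s-\Theta^\circ_s\|\le\xi,\qquad\max_{s\le i<t}\|\Phi_{s,i}\widetilde\Theta_s-\Theta_i\|\le\frac3w,\qquad\|\Phi_{s,t}\widetilde\Theta_s-\Phi_{s,t}\Theta_s^\circ\|>\eta.$$
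Condition on $Y_0,\dots,Y_s$ and on the seeds. The event then depends only on $Y_{s+1},\dots,Y_t$, whose law is given by $P_{\Theta_s,Y_s}$. On $G_{s,t}$, Lemma 3.1 bounds the density of this law with respect to $P_{\widetilde\Theta_s,Y_s}$ by $(1+3a/w)^w\le e^{3a}$. Lemma 3.2 now gives $P(G_{s,t})\le C\rho^{t-s}\xi/\eta$. By Lemma 3.1, $G_{s,t}$ is empty unless $\xi a^{t-s}>\eta$. Summing with (3),
$$\sum_{s<t\le T}P(G_{s,t})\le CT(\xi/\eta)^p\le Cw^{-p}\le C/w.\qquad\square$$

**Theorem 3.9.** *Suppose that $a>1$, Assumption E holds, and $\mathbb X$ and $\mathbb Y$ are bounded. For every $T\ge2$ there is an $M$-state rule $\tau$ with*
$$E\,H(X_\tau,Y_\tau)\ge\mathcal V-\frac C{\log T},\qquad\log M\le CT^{\alpha m/(m+2)}\log^7T.$$

**Proof.** We may assume that $T$ is large. Stop at the first $t$ with $(V_t-H)(\widetilde\Theta_t,Y_t)\le12/w$. Between observations, only an element of $\mathbb W$ or the decision to stop has to be stored. By (2), on the event of Lemma 3.8 we have $\tau\le\tau^*$ and $U_\tau-Z_\tau\le24/w$. Hence $EZ_\tau\ge EU_{\tau\wedge\tau^*}-C/w=\mathcal V-C/w$. Finally, fix the seeds. □

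## 4 Examples and lower bounds

In this section, fix $m\ge1$ and numbers $\bar r,\delta,\rho$ such that
$$a=\bar r\delta-1\ge1,\qquad0<\rho\le\min(\bar r-1,\,1-1/\delta).\tag{7}$$
As in the example of [5], the hidden space has an isolated atom. Let $Q=[0,1]^m$ and $x_*=(2,0,\dots,0)$, and set
$$\mathbb X=Q\cup\{x_*\},\qquad\lambda=\frac{\mathrm{Leb}_Q+a\,\delta_{x_*}}{a+1}.$$
Let $\mathbb Y=\mathbb Y_0\cup\mathbb Y_1$ with $\mathbb Y_0=[0,1]$ and $\mathbb Y_1=[2,3]$. Let $\nu$ be uniform on each interval, with $\nu(\mathbb Y_1)=\rho\delta/a$. This is less than $1$ by (7). The chain starts at $(x_*,0)$, and the reward is
$$H(x,y)=I_{\{x=x_*,\ y\in\mathbb Y_1\}}.$$

The kernel is built from two measurable ingredients.

- For $v\in\mathbb Y_1$, a function $\phi(v,x,y)\in[0,1]$. It is $1$-Lipschitz in $x\in Q$, depends on $y$ only through the interval containing $y$, and satisfies $\phi(v,x_*,y)=I_{\mathbb Y_1}(y)$.
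- For $v\in\mathbb Y_0$, a probability density $f_v$ with respect to $\lambda$ that is $1$-Lipschitz on $Q$. We require either $f_v\equiv1$, or $\bar r\ge2$ and $f_v\le1+1/a$.

With $\bar\phi(x,y)=\int_2^3\phi(v,x,y)\,dv$, define
$$r(u,v,x,y)=\begin{cases}\bar r\,\phi(v,x,y)I_{\{x_*\}}(u)+\bar r\,(1-\phi(v,x,y))I_Q(u),&v\in\mathbb Y_1,\\ \chi(x,y)f_v(u),&v\in\mathbb Y_0,\end{cases}\qquad\chi=\frac{1-\rho\bar\phi-\frac\rho a(1-\bar\phi)}{\nu(\mathbb Y_0)}.$$
For $v\in\mathbb Y_1$, the chain thus moves to $\{x_*\}\times dv$ with probability $\rho\phi\,dv$. It moves to $Q\times dv$ with probability $(\rho/a)(1-\phi)\,dv$, and the new hidden state is then uniform on $Q$. The factor $\chi$ makes the total mass $1$.

Call a time $t\ge1$ with $Y_t\in\mathbb Y_0$ a *reset*. A *cycle* is the part of the trajectory from one reset until just before the next.

**Lemma 4.1.** *These models satisfy Assumptions A–E with the given $\bar r,\delta,\rho$, and with $L_r=\bar r$ and $L_H=C_0=1$. The cycles are i.i.d. If a property of a cycle has probability at least $q$, then a cycle with this property is completed by time $T$ with probability at least $1-2/((1-\rho)qT)$.*

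**Proof.** For $v\in\mathbb Y_1$, we have $g=(1+(a-1)\phi)/\delta\ge1/\delta$. For $v\in\mathbb Y_0$, we have $g=\chi$. For any value of $\bar\phi$ in $[0,1]$, (7) gives
$$\frac1\delta\le1-\rho\le\chi\le\frac{a-\rho}{a-\rho\delta}\le\bar r.$$
If $\bar r\ge2$, then $a-\rho\delta\ge\delta$, so $\chi(1+1/a)\le(a+1)/(a-\rho\delta)\le\bar r$. Hence $r\le\bar r$ in both cases.

The components of $\mathbb X$, and those of $\mathbb Y$, are at distance $1$ from each other. It is therefore enough to check the Lipschitz bound for $u$ and $x$ within $Q$. In $u$ it follows from $\chi\le\bar r$. In $x$ it holds because $r$ is an affine function of $\phi$ or $\bar\phi$ that maps $[0,1]$ into $[0,\bar r]$.

From any state, the next observation is in $\mathbb Y_1$ with probability between $\rho/a$ and $\rho$. At a reset, every filter becomes $f_{Y_t}\lambda$, which proves Assumption E. At a reset, $(X_t,Y_t)$ also has law $f_v(u)\lambda(du)\,dv$ independently of the past, so the cycles are i.i.d. The time of the first reset and the length of a cycle both have mean at most $1/(1-\rho)$. The last claim follows from Wald's identity and Markov's inequality. □

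### 4.1 Methods based on a grid

An *$N$-node method* is a deterministic algorithm that knows all the data except $r$. It chooses at most $N$ points $x\in\mathbb X$, possibly adaptively, reads the whole function $r(\cdot,\cdot,x,\cdot)$ at each, and returns an estimate of $\mathcal V$. The computation of $\mathcal V_N$ is such a method. So is any further deterministic processing of the quantized kernel, including the second step of [5] with any $M$. We use the fooling function argument from numerical integration [13].

**Theorem 4.2.** *Assume (7). There are $c>0$ and $T_0$ such that, for all $N\ge1$ and $T\ge T_0$, every $N$-node method has error at least*
$$c\min(1,N^{-1/m}T^\alpha)\quad\text{if }a>1,\qquad c\min(1,N^{-1/m}\log T)\quad\text{if }a=1$$
*on one of the models of Lemma 4.1.*

**Proof.** Take $f_v\equiv1$ and $\phi(v,x,y)=b(x)$ for $x\in Q$. If $b=0$, the set $\{x_*\}\times\mathbb Y_1$ is never reached, and $\mathcal V=0$. Let $\Gamma$ be the set of nodes that the method chooses on this model. The method returns the same answer on the model with $b(x)=\min(\frac12,\operatorname{dist}(x,\Gamma))$, so it suffices to bound the value of that model from below. Balls of radius $cN^{-1/m}$ around the nodes cover at most half of $Q$. Hence $\bar b=\int_Qb\,dx\ge cN^{-1/m}$.

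Let $o_j$ be the posterior odds of $x_*$ after a reset followed by $j$ observations in $\mathbb Y_1$. With $\eta=\bar b/(a+1)$, Bayes' formula gives
$$o_1=\frac{a\eta}{1-\eta},\qquad o_{j+1}=\frac{a(o_j+\bar b)}{1-\bar b}.$$
Hence $o_j\ge\eta(a+\dots+a^j)$.

Let $J$ be the largest integer with $(a/\rho)^J\le(1-\rho)T/4$. Stop as soon as a reset has been followed by $J$ consecutive observations in $\mathbb Y_1$. By Lemma 4.1 with $q=(\rho/a)^J$, this happens by time $T$ with probability at least $1/2$. Therefore
$$\mathcal V\ge\frac12\,\frac{o_J}{1+o_J}\ge\frac14\min(1,o_J).$$
For $T\ge T_0$ we have $J\ge c\log T$, and $a^J\ge cT^\alpha$ if $a>1$. □

For this $\lambda$, regular grids give $\epsilon_N\le CN^{-1/m}$. Under (7) with $a>1$, Theorems 3.5 and 4.2 therefore show that the minimax error of $N$-node methods over these models has exact order $\min(1,N^{-1/m}T^\alpha)$.

They also show that, for $\bar r,\delta>1$, the assumptions of [5] imply a horizon-free bound $C\epsilon_N$ if and only if $\bar r\delta<2$. Adding Assumption E does not move this threshold, however small $\rho$ is.

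### 4.2 Rules with finite memory

The previous example hides a feature of the kernel from the method. In the next one the kernel is known, and the feature is drawn afresh at every reset. A rule must store it before knowing which part of it will matter. This is a version of the index problem of one-way communication [9].

**Theorem 4.3.** *Assume (7) and $\bar r\ge2$, so that $a>1$. Let $\epsilon\in(0,1/2)$. There are $c_\epsilon>0$ and $T_\epsilon$ such that, for every $T\ge T_\epsilon$, one of the models of Lemma 4.1 has $\mathcal V\ge1-\epsilon$, while every $M$-state rule with*
$$\log M\le c_\epsilon T^{\alpha m/(m+2)}$$
*has expected reward at most $\epsilon$.*

**Proof.** *The model.* Split $Q$ into $k=\ell^m$ equal cubes. Let $b_i(x)$ be the distance from $x$ to the complement of the $i$-th cube, and put
$$\eta=\int_Qb_i^2\,d\lambda=c\,\ell^{-m-2}<1.$$
Let $\pi\in(0,1)$. Both $\ell$ and $\pi$ are chosen below.

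Take measurable maps $\omega:\mathbb Y_0\to\{0,1\}^k$ and $i:\mathbb Y_1\to\{1,\dots,k\}$ such that, under Lebesgue measure, the bits $\omega_i$ are independent with mean $\pi$ and the index $i$ is uniform. On $Q$, set
$$f_v=\sum_i\omega_i(v)b_i,\qquad\phi(v,x,y)=b_{i(v)}(x)I_{\mathbb Y_0}(y).$$
Choose $f_v(x_*)\in[0,1+1/a]$ so that $\lambda f_v=1$.

Condition on a reset at time $t$ with bits $\omega=\omega(Y_t)$. For $v_1,\dots,v_j\in\mathbb Y_1$, the Lebesgue density of observing $v_1,\dots,v_j$ next, jointly with the event indicated, is
$$\eta\,\omega_{i(v_1)}\,\rho^j\quad\text{for }X_{t+j}=x_*,\qquad(1-\eta\,\omega_{i(v_1)})(\rho/a)^j\quad\text{for }X_{t+j}\in Q.\tag{8}$$

*The value.* Let $J$ be the least integer with $\eta a^J\ge2/\epsilon$. Stop when a reset at $t$ has been followed by $J$ consecutive observations in $\mathbb Y_1$ with $\omega_{i(Y_{t+1})}=1$. By (8), the conditional reward is then at least $1-\epsilon/2$. A cycle offers this opportunity with probability at least $\pi(\rho/a)^J\ge\pi(\epsilon\eta/2a)^p$. By Lemma 4.1, $\mathcal V\ge1-\epsilon$ as soon as
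$$T\pi\eta^p\ge K_\epsilon:=\frac{4(2a/\epsilon)^p}{(1-\rho)\epsilon}.$$
Let $\ell$ be the largest positive integer for which this holds. It exists once $T$ is large in terms of $\epsilon$ and $\pi$. Then
$$T\pi\eta^p\le2^{(m+2)p}K_\epsilon,\qquad k\ge c\,(T\pi/K_\epsilon)^{\alpha m/(m+2)}.\tag{9}$$

*An $M$-state rule.* Let $\mathcal G_t$ be generated by $Y_0,\dots,Y_{t-1}$, $I_{\mathbb Y_0}(Y_t)$ and $W_t$. Put $\pi_{t,i}=E[\omega_i(Y_t)\mid\mathcal G_t]$ if $t$ is a reset, and $\pi_{t,i}=0$ otherwise.

Given the earlier observations and a reset at $t$, the bits are independent. Their mutual informations with $W_t$ therefore sum to at most $\log M$. By Pinsker's and Jensen's inequalities, the conditional mean of $k^{-1}\sum_i|\pi_{t,i}-\pi|$ is at most $\sqrt{\log M/(2k)}$. Since $x^p\le\pi^p+p|x-\pi|$ on $[0,1]$,
$$\frac1k\sum_iE\,\pi_{t,i}^p\le\pi^p+p\sqrt{\frac{\log M}{2k}}.\tag{10}$$

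No reward is available before the first reset. A reward can thus be earned only on one of the disjoint events
$$\{t\text{ is a reset},\ Y_{t+1},\dots,Y_{t+j}\in\mathbb Y_1,\ \tau=t+j\},\qquad t,j\ge1.$$
The rule sees $Y_t$ only through $W_t$, so this event belongs to $\mathcal G_t\vee\sigma(Y_{t+1},\dots,Y_{t+j})$.

The densities in (8) are affine in $\omega$. They therefore hold conditionally on $\mathcal G_t$, with $\pi_{t,i}$ in place of $\omega_i$. On the event above, the conditional probability that $X_{t+j}=x_*$ is thus at most $\eta\pi_{t,i}a^j$, where $i=i(Y_{t+1})$.

The stops at which this quantity is at most $\epsilon/2$ contribute at most $\epsilon/2$ in total. For the others, we drop the requirement $\tau=t+j$ and use (8). By (3), (10) and (9),
$$\begin{aligned}E\,H(X_\tau,Y_\tau)&\le\frac\epsilon2+\sum_{t=1}^T\frac1k\sum_iE\sum_{j\ge1}\eta\pi_{t,i}\,\rho^jI_{\{\eta\pi_{t,i}a^j>\epsilon/2\}}\\&\le\frac\epsilon2+C_\epsilon\Big(\pi^{p-1}+\frac1\pi\sqrt{\frac{\log M}k}\Big),\end{aligned}$$
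where $C_\epsilon$ does not depend on $\pi$. Since $p>1$, we can fix $\pi$ with $C_\epsilon\pi^{p-1}\le\epsilon/4$. The reward is then at most $\epsilon$ whenever $\log M\le(\epsilon\pi/4C_\epsilon)^2k$. The second bound in (9) completes the proof. □

For instance, $m=1$, $\bar r=\delta=2$ and $\rho=1/3$ give $\alpha=1/2$. Any two filters merge exactly within $j$ steps with probability at least $1-3^{-j}$. Yet the minimax error of $N$-node methods is of order $\min(1,\sqrt T/N)$, and near-optimal stopping takes $T^{1/6}$ bits in the worst case, up to logarithms.

The hard model depends on the method in Theorem 4.2 and on $T$ in Theorem 4.3. The latter uses the fact that Assumption B asks for no regularity in $v$. We have not determined the exact order at $a=1$, the exponents outside the stated ranges of parameters, or the power of the logarithm in Theorem 3.9.

## Appendix: Proof of Proposition 3.4

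We may assume that $\epsilon$ is smaller than any fixed constant. We write $g_t=g(\cdot,\Theta_t,Y_t)$. The case $a>1$ needs a mixing estimate.

**Lemma A.1.** *Under Assumption E, there are constants $C_1\ge1$ and $\gamma\in(0,1)$ such that $\operatorname{osc}(S^jV_t)\le C_1\gamma^j$ for all $j$, $t$ and $T$.*

**Proof.** Let $d_i=\|\Phi_{0,i}\mu-\Phi_{0,i}\theta\|$, and let $L^\mu,L^\theta$ be as in Lemma 3.2. Lemma 3.1 gives $L^\theta\ge L^\mu\exp(-a\sum_{i<j}d_i)$. The laws of $(X_j,Y_j)$ under $P_{\mu,y}$ and $P_{\theta,y}$ therefore have a common part of mass at least
$$\int(L^\mu\wedge L^\theta)(1-d_j)\,d\nu^{\otimes j}\ge E_{\mu,y}\big[e^{-a\sum_{i<j}d_i}-d_j\big]\ge e^{-aC_0/(1-\rho)}-C_0\rho^j.$$
This is a positive constant for some $j=j_1$. From any starting point, the law of $Y_1$ dominates $\nu/\delta$. So any two rows of $R^{j_1+1}$ have a common part of mass at least $c$. Consequently, for some $\gamma_1<1$, we have $\operatorname{osc}(R^iF)\le C\gamma_1^i$ whenever $|F|\le1$.

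Take $F(x,y)=E_{\delta_x,y}V_t(\Phi_{0,j}\lambda,Y_j)$. By (2) and Assumption E, $|S^jV_t(\theta,y)-F(\theta,y)|\le2C_0\rho^j$. Since $F$ is linear in $\theta$, $S^iF(\theta,y)=R^iF(\theta,y)$. Thus $\operatorname{osc}(S^{i+j}V_t)\le4C_0\rho^j+C\gamma_1^i$. Take $i\in\{j,j+1\}$. □

**Proof of Proposition 3.4 for $a>1$.** Put $\beta=\epsilon T^\alpha$.

*Step 1: tails of the filter error.* Let $e_t=\|\widetilde\Theta_t-\Theta_t\|$ and $b=1/(a-1)$. By Lemma 3.1,
$$\|\widetilde\Theta_{s+j}-\Phi_{s,s+j}\widetilde\Theta_s\|\le b\epsilon a^j.$$
Given the past at time $s$, the $\widetilde P$-law of the next $j$ observations therefore has density at most $\exp\sum_{i<j}(\epsilon+b\epsilon a^{i+1})$ with respect to their law under $P_{\widetilde\Theta_s,Y_s}$. This is at most a constant when $\epsilon a^j\le1$. For such $j$, Lemma 3.2 gives
$$\widetilde E\,(e_{s+j}-b\epsilon a^j)^+\le C_2\rho^j\,\widetilde Ee_s.\tag{11}$$
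Also $e_t\le b\epsilon a^j$ for $t<j$. Using one fixed $j$ with $C_2\rho^j\le1/2$, we obtain $\max_t\widetilde Ee_t\le C\epsilon$.

Inserting this in (11) gives $\widetilde P(e_t>2b\epsilon a^j)\le C(\rho/a)^j=Ca^{-pj}$ whenever $\epsilon a^j\le1$. For $x\in(0,1]$, choose the largest $j\ge0$ with $(1+2b)\epsilon a^j\le x$. This yields $\widetilde P(e_t>x)\le C(\epsilon/x)^p$. The bound is trivial if there is no such $j$, or if $x>1$.

The variable $u_t=\epsilon+(a+2)e_t$ satisfies a tail bound of the same form, and
$$|\log(\tilde g_t/g_t)|\le u_t,\qquad|\widetilde Z_t-Z_t|\le u_t.$$
For any random set $\Lambda\subset\{0,\dots,T\}$ with $\widetilde E|\Lambda|\le k$, it follows that
$$\widetilde E\sum_{t\in\Lambda}u_t\le\int_0^\infty\min\big(k,C(\beta/x)^p\big)\,dx\le C\beta k^{1-\alpha}.\tag{12}$$
In particular, $\widetilde Eu_\tau\le C\beta$ for every random time $\tau\le T$.

*Step 2: the true Snell envelope under $\widetilde P$.* Let $E_t$ and $\widetilde E_t$ denote conditional expectations given $Y_0,\dots,Y_t$. Put
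$$A_t=U_t-E_tU_{t+1}\ge0,\qquad\Delta_t=E_t|U_{t+1}-E_tU_{t+1}|\le2.$$
Fix a constant $\eta\in(0,1]$ with $e^\eta\gamma^\alpha<1$. Let $\sigma=\min\{t:u_t>\eta\}\wedge T$. Then $\widetilde P(\sigma<T)\le\widetilde Eu_\sigma/\eta\le C\beta$.

For $t<\sigma$ we have $|\tilde g_t/g_t-1|\le2u_t$, and so $|\widetilde E_tU_{t+1}-E_tU_{t+1}|\le2u_t\Delta_t$. Hence every stopping time $\tau\le\sigma$ satisfies
$$\Big|\widetilde E\Big[U_\tau+\sum_{t<\tau}A_t\Big]-\mathcal V\Big|\le\mathcal E,\qquad\text{where }\mathcal E=2\widetilde E\sum_{t<\sigma}u_t\Delta_t<\infty.\tag{13}$$
For any stopping time $\tau$, $Z_\tau\le U_{\tau\wedge\sigma}+2I_{\{\sigma<T\}}$. For $\tau^*$, we have $A_t=0$ when $t<\tau^*$, and $Z_{\tau^*}\ge U_{\tau^*\wedge\sigma}-2I_{\{\sigma<T\}}$. With (12) and (13), these inequalities give
$$|\widetilde{\mathcal V}-\mathcal V|\le\mathcal E+C\beta.\tag{14}$$

*Step 3: the bound on $\mathcal E$.* We show that $\Delta_t$ is seldom large. For $j\ge1$ and $t+j<T$,
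$$U_{t+1}=E_{t+1}\sum_{s=t+1}^{t+j}A_s+S^jV_{t+j+1}(\Theta_{t+1},Y_{t+1}).$$
By Lemma A.1, $\Delta_t\le C_1\gamma^j+2E_t\sum_{s=t+1}^{t+j}A_s$.

Let $B_s=A_sI_{\{s<\sigma\}}+2I_{\{s=\sigma\}}$. On $\{t<\sigma\}$,
$$E_t\sum_{s=t+1}^{t+j}A_s\le E_t\sum_{s=t+1}^{t+j}B_s\le e^{\eta j}\,\widetilde E_t\sum_{s=t+1}^{t+j}B_s.$$
The first inequality holds because $E_\sigma\sum_{\sigma\le s<T}A_s=U_\sigma-E_\sigma U_T\le2$. The second holds because $B_s$ is adapted and vanishes unless $u_i\le\eta$ for all $i<s$. Also, (13) with $\tau=\sigma$ gives $\widetilde E\sum_sB_s\le4+\mathcal E$.

Let $\Lambda_j=\{t<\sigma:\Delta_t>2C_1\gamma^j\}$. Counting the last $j$ times separately and using Markov's inequality, we get
$$\widetilde E|\Lambda_j|\le j+2je^{\eta j}\gamma^{-j}(4+\mathcal E).$$
Since $\Lambda_0$ is empty, $\Delta_t\le2C_1\sum_{j\ge1}\gamma^{j-1}I_{\{t\in\Lambda_j\}}$ for $t<\sigma$. Applying (12) to each $\Lambda_j$,
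$$\mathcal E\le C\beta(4+\mathcal E)\sum_{j\ge1}j(e^\eta\gamma^\alpha)^j\le C_3\beta(4+\mathcal E).$$
If $C_3\beta\le1/2$, then $\mathcal E\le8C_3\beta$, and (14) gives the result. Otherwise the result follows from $|\widetilde{\mathcal V}-\mathcal V|\le2$. □

**Proof of Proposition 3.4 for $a<1$.** By increasing $\bar r$ if necessary, assume $a>0$. We use a step-by-step maximal coupling, as in [1]. Construct observation paths $Y$ with law $P$ and $Y'$ with law $\widetilde P$ by coupling their conditional laws maximally at each step. Evaluate $\Theta_t,Z_t,g_t$ along $Y$, and $\widetilde\Theta_t,\widetilde Z_t,\tilde g_t$ along $Y'$.

Let $k_t$ be the time elapsed since the last disagreement, with $k_t=0$ if $Y_t\ne Y_t'$ and $k_t=\infty$ if there has been none. Put $\epsilon'=\epsilon/(1-a)$. By Lemma 3.1 and induction, $\|\Theta_t\otimes\delta_{Y_t}-\widetilde\Theta_t\otimes\delta_{Y'_t}\|\le a^{k_t}+\epsilon'$. Hence
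$$|\log(\tilde g_t/g_t)|\le a^{k_t+1}+\epsilon',\qquad|\widetilde Z_t-Z_t|\le2a^{k_t}+3\epsilon'.$$
Given both pasts and $Y_{t+1}=v$, a disagreement at time $t+1$ has probability $(1-\tilde g_t(v)/g_t(v))^+\le a^{k_t+1}+\epsilon'$. The bound persists if we also condition on the whole path $Y$. Indeed, given $Y_0,\dots,Y_{t+1}$, the rest of $Y$ is independent of $Y'_0,\dots,Y'_{t+1}$.

Let $\psi(k)=1-\prod_{i>k}(1-a^i)$ and $\psi(\infty)=0$. Then $\psi(0)<1$,
$$a^{k+1}\le\psi(k)\le\frac{a^{k+1}}{1-a},\qquad\psi(k)-\psi(k+1)=a^{k+1}(1-\psi(k+1)).$$
Given $Y$ and a past with $k_t=k$, the conditional mean of $\psi(k_{t+1})$ is at most
$$\psi(k+1)+a^{k+1}\big(\psi(0)-\psi(k+1)\big)+\epsilon'=\psi(k)-a^{k+1}(1-\psi(0))+\epsilon'\le(1-c)\psi(k)+\epsilon'.$$
So $E[\psi(k_t)\mid Y]\le C\epsilon$, and $E[|\widetilde Z_t-Z_t|\mid Y]\le C\epsilon$ for every $t$. Since $\tau^*$ is a function of $Y$, this gives $\mathcal V\le E\widetilde Z_{\tau^*}+C\epsilon$. The Snell envelope of $\widetilde Z$ remains a supermartingale for the joint filtration, so $E\widetilde Z_{\tau^*}\le\widetilde{\mathcal V}$. Exchanging the roles of $Y$ and $Y'$ gives the opposite inequality. □
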